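# Transformer vs. MLP-Mixer: The Depth Gap Is the Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

MLP-mixers replace attention by maps that act separately on the rows and columns of the token matrix. For polynomial relaxations of both architectures, Navon and Bronstein showed that a mixer needs at least about 1.58 times the depth of a transformer to match its separation rank. They asked how much extra depth is really required. We answer this question for exact representation of softmax attention on long sequences. At comparable width, a generic transformer with $L$ layers and head dimension $k$ requires $\Theta(Lk)$ mixer layers. The lower bound is unconditional. It allows MLPs of unlimited size, arbitrary smooth activations, untied weights, and arbitrary permutations or affine maps between layers. The upper bound uses shared weights and no permutations. The proof combines the Ax–Schanuel theorem with partition rank, and does not assume that the mixer computes any attention score.

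## 1. Introduction

The MLP-mixer [19] alternates between two operations: mixing the tokens within each channel, and mixing the channels within each token. Its success in vision raised the possibility that attention could be replaced by MLPs, perhaps with well-chosen permutations between them.

Navon and Bronstein [12] studied this possibility through the separation rank. They removed the softmax, which makes attention cubic, and gave the mixer a quadratic activation. Their gap persists until the mixer is $\log_2 3\approx1.58$ times deeper, and they left open how much depth closes it. This measure cannot compare the original architectures, since a single GELU neuron already has infinite separation rank.

We therefore ask which functions the architectures represent, and consider three questions. (1) Is there a gap for softmax attention and general activations? (2) Can larger MLPs or better permutations close it? (3) How much depth does close it?

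Take a generic transformer with $n$ tokens, $L$ layers, $H$ heads of dimension $k$, and width $d=Hk$. For $n$ at least polynomially large in $L$ and $d$, we prove that a mixer of depth $P$ and width $D$ that computes it must satisfy

$$PD=\Omega\!\left(d\cdot\min\left\{Lk,\ \frac{\log n}{\log 2H}\right\}\right).$$

We also construct mixers with $PD=O(Ldk)$. For long sequences this gives the following answers.

1. The gap exists, and the depth ratio is unbounded.
2. Below the threshold, no number of parameters closes it. Permutations change the threshold by at most a constant factor.
3. At comparable width, the necessary and sufficient depth ratio is $\Theta(k)$.

In summary, we contribute a tight depth–width law for replacing attention by MLPs, a version for approximation with bounded derivatives, and a method for proving lower bounds against arbitrary smooth maps of many variables.

## 2. Related works

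The separation-rank analysis of attention was developed by Levine et al. [9] and applied to mixers in [12]. Later separations between attention and its alternatives often use an information bottleneck [18] or a running-time hypothesis [2]. The input has only $nd$ entries, so a bottleneck argument stops at $PD=\Omega(d)$. Running-time arguments do not apply to MLPs of unlimited size.

Recent work counts operations. Saha, Xu, Ye and Yu [15] prove size lower bounds for arithmetic circuits with exponential gates that compute transformers, and Lin and Myrisiotis [10] transfer these to machines that branch. Salishev et al. [17] count the scalar nonlinearities needed to output all scores. In our model, one local map may perform any number of operations. Like [15], we isolate an exponential by differentiating with respect to an additive change in its score. There the change is an input variable, whereas here it must be created algebraically.

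The closest bound is due to Saha and Ye [16]. They prove that FlashAttention [7] has optimal I/O cost for large caches, among algorithms that compute every entry of $QK^\top$. Lemma 5.7 extends their count of the scores available from limited data to linear combinations of scores in deep networks. Our main task is to dispense with the assumption that scores are computed.

Our model is related to smooth communication complexity [1] and to the linear superpositions studied around Hilbert's thirteenth problem [20]. We use theorems of Ax [3] and Naslund [13]. Eliminating one participant at a time, at the price of a factor of two, follows the pattern of Babai, Nisan and Szegedy [4]. The upper bound adapts the schedule of Ring Attention [11] and classical permutation routing [5].

## 3. Problem formulation

All logarithms are to base 2, and smooth means $C^\infty$.

### 3.1. Transformer formulation

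**Definition 3.1.** Let $d=Hk$ and $X^0=X\in\mathbb R^{n\times d}$. Head $h$ of layer $\ell$ has its own weights $W_Q,W_K,W_V\in\mathbb R^{d\times k}$ and $W_O\in\mathbb R^{k\times d}$. Let $Q_i,K_i,V_i$ be the rows of $X^{\ell-1}W_Q$, $X^{\ell-1}W_K$ and $X^{\ell-1}W_V$. For $\nu=(\ell,h,i,j)$ put

$$t_\nu=\langle Q_i,K_j\rangle,\qquad e_\nu=\exp t_\nu,\qquad 
X^\ell_i=X^{\ell-1}_i+\sum_{h=1}^H\frac{\sum_j e_\nu V_j}{\sum_j e_\nu}\,W_O .$$

The transformer is $T(X)=X^L$. It is *generic* if its weights are algebraically independent over $\mathbb Q$. Almost every choice of weights is generic.

We write $\mathcal N$ for the set of all $LHn^2$ indices $\nu$, in lexicographic order.

### 3.2. MLP-mixer formulation

**Definition 3.2.** A *token-mixing layer* applies a smooth map $\mathbb R^n\to\mathbb R^n$ to each column of an $n\times D$ matrix. A *channel-mixing layer* applies a smooth map $\mathbb R^D\to\mathbb R^D$ to each row. These *local maps* may all be different.

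A *mixer* of depth $P\ge1$ and width $D$ is a sequence of $P$ such layers. The input of each layer, and the final output, are arbitrary affine functions of $X$ and the outputs of earlier layers.

A mixer is *plain* if it starts from a token embedding $XW+B$, directly composes alternating layers that each use one shared local map, and outputs its first $d$ channels.

**Remark 3.3.** This definition includes the permuted mixers of [12]. An original mixer block [19], with normalization and skip connections, takes at most three layers. The width $D$ counts channels. Hidden neurons inside local maps are free.

### 3.3. Relaxing assumptions

**Transformer relaxations.** We keep the softmax and the residual connections. Attention is unmasked, and we omit normalization and feed-forward sublayers. The lower bound supplies hard functions for every larger class containing these networks. The upper bound also holds when smooth token-wise sublayers are added.

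**Mixer relaxations.** We assume only smoothness. The lower bound for exact representation also covers finite ReLU networks. Indeed, any open set contains a smaller one on which each preactivation has constant sign or vanishes identically. There the mixer agrees with a smooth one.

## 4. Functional dependence

### 4.1. Introducing functional dependence

A *differential field* here is a field $\mathbb K$ of characteristic zero with commuting derivations $\partial_1,\dots,\partial_N$. Write $\nabla=(\partial_1,\dots,\partial_N)$. For a tuple $u$ of elements of $\mathbb K$, define the *functions of $u$* by

$$\mathbb K_u=\{\psi\in\mathbb K:\ \nabla\psi\in\operatorname{span}_{\mathbb K}(\nabla u_1,\nabla u_2,\dots)\}.$$

This is a field. It is the common kernel of the derivations $\sum_i v_i\partial_i$ for which $v$ is orthogonal to every $\nabla u_l$. Whether an element is a function of $u$ does not change in a differential field extension.

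**Theorem 4.1 (Ax [3, Theorem 3]).** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Let $t_1,\dots,t_m$ be $\mathbb Q$-linearly independent modulo $C$. Let $e_1,\dots,e_m$ be nonzero, with $\partial e_i=e_i\,\partial t_i$ for all $\partial\in\Delta$. Then*

$$\operatorname{trdeg}_C C(t,e)\ge m+\operatorname{rank}(\partial t_i)_{\partial\in\Delta,\ i\le m}.$$

We also use the fact that, in characteristic zero, a derivation from a subfield of $\mathbb K$ into $\mathbb K$ extends to $\mathbb K$ [8, Chapter VIII].

### 4.2. Extending mixers to circuits

Let $z=(z_1,\dots,z_N)$ be the $N=nd$ entries of $X$, and let $f$ be the sum of the entries of $T(X)$. Fix a real point $z^0$ and any field $\mathbb F\supseteq\mathbb R$. Let $\mathbb K_0$ be the fraction field of $\mathbb F[[z-z^0]]$. We replace smooth functions by their Taylor series in $\mathbb K_0$.

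**Definition 4.2.** A *circuit for $f$* with $G\ge1$ gates consists of tuples $u^g,y^g\in\mathbb K_0^n$, for $1\le g\le G$, such that:

- $u^g$ is $\mathbb F$-affine in $z,y^1,\dots,y^{g-1}$;
- every entry of $y^g$ is a function of $u^g$;
- $f$ is $\mathbb F$-affine in $z,y^1,\dots,y^G$.

A mixer with $D\le n$ that agrees with $T$ near $z^0$ gives a circuit with

$$G\le 2PD. \tag{1}$$

To see this, make each column map one gate, and merge row maps in batches of $\lfloor n/D\rfloor$. This gives at most $2D$ gates per layer. Short tuples are padded with zeros, and the second condition is the chain rule.

## 5. Depth bounds

This section proves our main result.

**Theorem 5.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $k\ge2$, $d=Hk>16$ and $n\ge C_0Ld^4$.*

*(i) If a mixer of depth $P$ and width $D$ agrees with a generic transformer on a nonempty open set, then*

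$$PD\ \ge\ c\,d\,\min\left\{Lk,\ \frac{\log n}{\log 2H}\right\}. \tag{2}$$

*(ii) For every transformer and every $D\ge100d$, a plain mixer of width $D$ and depth $O(L(1+dk/D))$ computes it on all inputs.*

**Proof idea.** A local map with $n$ inputs can hold about $n/k$ queries and keys, and so can form about $n^2/k^2$ scores. Forming all scores would take about $LHk^2=Ldk$ local maps.

However, a mixer need not proceed this way. For example, $\exp\langle Q_i,K_j\rangle=\prod_b\exp(Q_{ib}K_{jb})$, and $O(k)$ local maps can between them evaluate all these factors for a head. We must exclude every way of combining such partial information.

We first express each exponential, up to a simple factor, as a sum of contributions from the gates. If a group of gates determines no rational combination of certain scores, Ax's theorem lets us vary most of their exponentials while freezing that group's local maps. Doing this for each group in turn gives a short decomposition of a large diagonal tensor, which is impossible. A counting argument shows that few groups suffice. $\square$

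### Elementary operations

Let $\mathbb K'$ be the fraction field of $\mathbb K[[w_1,\dots,w_N]]$, with derivations $\partial/\partial w_i$. We regard $\mathbb K$ as a differential subfield of $\mathbb K'$ through the Taylor embedding

$$\psi\longmapsto\sum_{\alpha\in\mathbb N^N}(\partial^\alpha\psi)\,w^\alpha/\alpha!.$$

Let $\theta$ be any derivation of $\mathbb K$, not necessarily commuting with the $\partial_i$. Applying $\theta$ to every coefficient defines a derivation $\delta$ of $\mathbb K'$, which we call the *variation* of $\theta$. It commutes with $\nabla$. For $\psi\in\mathbb K$, the series $\delta\psi$ has constant term $\theta\psi$.

Given a tuple $u$, fix a subtuple $(u_l)$ whose gradients form a basis for the span of the gradients of $u$. For $\psi\in\mathbb K_u$, write $\nabla\psi=\sum_l\psi_l\nabla u_l$.

**Lemma 5.2.** *Variations have the following properties.*

*(i) For $\psi\in\mathbb K_u$,*

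$$\delta\psi=\rho(\psi)+\sum_l\psi_l\,\delta u_l,\qquad\text{where }\rho(\psi)\in\mathbb K'_u. \tag{3}$$

*(ii) If $\theta$ vanishes on $\mathbb K_u$, then $\rho(\psi)=0$ for all $\psi\in\mathbb K_u$.*

*(iii) If $e\ne0$, $\nabla e=e\nabla t$, and $\theta e=e(\theta t+b)$ with $b\in\mathbb Q$, then $\delta e=e(\delta t+b)$.*

*Proof.* (i) The Hessians of $\psi$ and the $u_l$ are symmetric, so $\sum_l\nabla\psi_l\otimes\nabla u_l$ is symmetric. Since the $\nabla u_l$ are independent, this gives $\psi_l\in\mathbb K_u$ and $(\psi_l)_m=(\psi_m)_l$. Define $\rho$ by (3). Then

$$\nabla\rho(\psi)=\sum_l\delta\psi_l\,\nabla u_l-\sum_l\delta u_l\,\nabla\psi_l=\sum_l\rho(\psi_l)\,\nabla u_l. \tag{4}$$

(ii) Every $\rho(\psi)$ is a power series with zero constant term. If all of them vanish to order $j$, then (4) shows that all vanish to order $j+1$.

(iii) The power series $\delta e/e-\delta t$ has zero gradient and constant term $b$. $\square$

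The *partition rank* of a tensor is the least number of terms needed to write it as a sum of products of two tensors. Each product may split the index positions into two nonempty sets in its own way.

**Lemma 5.3 (Naslund [13]).** *A diagonal tensor of order $p+1\ge2$ with $m$ nonzero entries has partition rank at least $m$.*

*Proof.* Number the index positions $0,\dots,p$. In each product, select the factor that does not involve position $0$. Let $R_j$ selected factors have last position $j$.

Choose vectors $x_1,\dots,x_p$ in order. Given the earlier vectors, making those $R_j$ factors contract to zero imposes $R_j$ homogeneous linear conditions on $x_j$. Setting the free variables to $1$ gives a solution with at most $R_j$ zero coordinates.

The whole tensor now contracts to zero, so $\prod_jx_{j,\nu}=0$ at every nonzero diagonal entry $\nu$. Hence $m\le\sum_jR_j$. $\square$

### MLP-mixer bounds

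The next proposition is the core of the argument.

**Proposition 5.4.** *Let $\mathbb K$ be a differential field, let $a\in\mathbb K^M$, and let $u^1,\dots,u^p$ be subtuples of $a$, with $p\ge1$. For $\nu$ in a finite set $\Omega$, let $t_\nu,\gamma_\nu\in\mathbb Q[a]$ and $e_\nu\in\mathbb K$ satisfy $\gamma_\nu e_\nu\neq0$ and $\nabla e_\nu=e_\nu\nabla t_\nu$. Suppose that:*

*(a) every $\gamma_\nu e_\nu$ lies in $\sum_{g=1}^p\sum_{m=1}^M a_m\mathbb K_{u^g}$;*

*(b) for each $g$, the $t_\nu$ are $\mathbb Q$-linearly independent modulo $\mathbb K_{u^g}$.*

*Then $|\Omega|\le2^{p+1}M$.*

*Proof.* For $j=0,\dots,p$, we construct a differential extension $\mathbb L_j$ of $\mathbb K$ and a set $\Omega_j\subseteq\Omega$ with $|\Omega_j|\ge|\Omega|-jM$. Let $\Gamma_j$ be the diagonal tensor on $\Omega_j^{j+1}$ with entries $\gamma_\nu e_\nu$. We maintain a decomposition

$$\Gamma_j=S_j+R_j, \tag{5}$$

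where every entry of $S_j$ lies in $\sum_{g>j}\sum_m a_m(\mathbb L_j)_{u^g}$, and $R_j$ has partition rank at most $(2^j-1)M$ over $\mathbb L_j$. For $j=0$, use (a) with $R_0=0$.

Suppose (5) holds for some $j<p$, and put $C=(\mathbb L_j)_{u^{j+1}}$. By (b) and Theorem 4.1, the $t_\nu$ and $e_\nu$ with $\nu\in\Omega_j$ generate a field of transcendence degree at least $|\Omega_j|$ over $C$. All $t_\nu$ lie in $C(a)$, which has transcendence degree at most $M$ over $C$. Hence there is a set $\Omega_{j+1}\subseteq\Omega_j$, missing at most $M$ indices, whose $e_\nu$ are algebraically independent over $C(a)$.

For each $\mu\in\Omega_{j+1}$, choose a derivation $\theta_\mu$ of $\mathbb L_j$ that vanishes on $C(a)$ and satisfies

$$\theta_\mu e_\nu=\mathbf 1[\mu=\nu]\,e_\nu\qquad(\nu\in\Omega_{j+1}).$$

The variations $\delta_\mu$ all act on $\mathbb L_{j+1}=\mathbb L_j'$. Restrict (5) to $\Omega_{j+1}$, apply $\delta_\mu$, and treat $\mu$ as a new tensor index. We examine the three terms.

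- By Lemma 5.2(iii),
$$\delta_\mu(\gamma_\nu e_\nu)=\mathbf 1[\mu=\nu]\,\gamma_\nu e_\nu+e_\nu(\delta_\mu\gamma_\nu+\gamma_\nu\delta_\mu t_\nu).$$
The first summand gives $\Gamma_{j+1}$. The second is a linear combination of the $\delta_\mu a_m$, with coefficients independent of $\mu$.

- For a summand $a_m\psi$ of an entry of $S_j$, with $\psi$ a function of $u^g$, equation (3) gives
$$\delta_\mu(a_m\psi)=a_m\rho_\mu(\psi)+\psi\,\delta_\mu a_m+a_m\sum_l\psi_l\,\delta_\mu u^g_l.$$
The first summand vanishes when $g=j+1$, by Lemma 5.2(ii). For $g>j+1$ we put it into $S_{j+1}$. The other summands are again linear combinations of the $\delta_\mu a_m$, with coefficients independent of $\mu$.

- By the Leibniz rule, each product in $R_j$ becomes two products.

Collect all the linear combinations from the first two items into one expression

$$\sum_{m=1}^M(\delta_\mu a_m)\,B_m(\nu_0,\dots,\nu_j).$$

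It has partition rank at most $M$. Thus (5) holds at $j+1$, with a remainder of partition rank at most $2(2^j-1)M+M=(2^{j+1}-1)M$.

Finally $S_p=0$, so Lemma 5.3 gives $|\Omega|-pM\le(2^p-1)M$. $\square$

### Transformer bounds

In the next three lemmas, $T$ is generic and the hypotheses of Theorem 5.1 hold.

For a fixed head and token $i$, the vector $\sum_je_\nu(V_j,1)$ contains the softmax numerator and denominator. Let $\beta_i\in\mathbb K_0^{k+1}$ be the gradient of $f$ with respect to an additive perturbation of this vector, as in backpropagation. Put

$$\gamma_\nu=\langle\beta_i,(V_j,1)\rangle.$$

Then $\gamma_\nu e_\nu$ is the derivative of $f$ with respect to a bias added to $t_\nu$, evaluated at zero bias.

**Lemma 5.5.** *Every $\gamma_\nu$ is nonzero. The elements $z_1,\dots,z_N$ and $(e_\nu)_{\nu\in\mathcal N}$ are algebraically independent over $\mathbb F$.*

*Proof.* See Appendix A. $\square$

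**Lemma 5.6.** *Given a circuit for $f$ with $G$ gates, there is a tuple $a\in\mathbb K_0^M$ with $M\le2nG+5nLd$ that contains every $u^g$ and satisfies*

$$t_\nu,\gamma_\nu\in\mathbb Q[a],\qquad \gamma_\nu e_\nu\in\sum_{g=1}^G\sum_{m=1}^M a_m(\mathbb K_0')_{u^g}\qquad(\nu\in\mathcal N).$$

*Proof.* Each $t_\mu$ is a rational function of $z$ and the exponentials of earlier layers. By Lemma 5.5, we can therefore define, layer by layer, a derivation $\theta_\nu$ that vanishes on $\mathbb F(z)$ and satisfies

$$\theta_\nu e_\mu=e_\mu\bigl(\theta_\nu t_\mu+\mathbf 1[\mu=\nu]\bigr)\qquad(\mu\in\mathcal N).$$

Extend it to $\mathbb K_0$. Its variation $\delta_\nu$ vanishes on $\mathbb F$ and $z$. By Lemma 5.2(iii), it satisfies the same displayed equations.

The derivative with respect to a bias in $t_\nu$ also satisfies these equations, and all other operations in $T$ are rational. Induction through the network gives $\delta_\nu f=\gamma_\nu e_\nu$.

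Now apply (3) to each gate output $y$, and substitute backwards through the affine wiring. This gives

$$\delta_\nu f=\sum_{g=1}^G\ \sum_{y\text{ in }y^g}\alpha_y\,\rho_\nu(y),$$

where $\rho_\nu(y)$ is a function of $u^g$, and $\alpha_y\in\mathbb K_0$ does not depend on $\nu$.

Let $a$ list the gate inputs, the $\alpha_y$, and the entries of all $Q_i,K_i,V_i,\beta_i$. Its length is at most $2nG+(4k+1)nLH$. $\square$

For a subspace $\Lambda\subseteq\mathbb Q^{\mathcal N}$, define

$$r(\Lambda)=\dim_{\mathbb K_0}\operatorname{span}\Bigl\{\sum_\nu m_\nu\nabla t_\nu:\ m\in\Lambda\Bigr\}.$$

A *pivot* of $\Lambda$ is the first nonzero position of some nonzero vector in $\Lambda$. There are exactly $\dim\Lambda$ pivots.

**Lemma 5.7.** *If $r=r(\Lambda)<nd/16$, then*

$$\dim\Lambda\le\min\{(12r/k)^2,\ 12rn/k\}+nLd.$$

*Proof.* See Appendix B. $\square$

The main term does not grow with $L$. This is why a mixer cannot save by treating several attention layers together.

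### Results

**Theorem 5.8.** *Under the hypotheses of Theorem 5.1, if $T$ is generic, every circuit for $f$ has*

$$G=\Omega\!\left(d\min\left\{Lk,\ \frac{\log n}{\log2H}\right\}\right).$$

*Proof.* Add trivial gates to make $G$ a power of two, which at most doubles it. We may assume $G\le Ldk/580$, since otherwise we are done.

For a dyadic interval $A$ of gate indices, let $u^A$ list the inputs of those gates, and put

$$\Lambda_A=\Bigl\{m\in\mathbb Q^{\mathcal N}:\ \sum_\nu m_\nu t_\nu\text{ is a function of }u^A\Bigr\}.$$

Say that $A$ *claims* $\nu$ if $\nu$ is a pivot of $\Lambda_A$. By definition, $r(\Lambda_A)\le n|A|$.

Suppose $|A|=2^j<d/16$, and put $x=2^j/k$. By Lemma 5.7 and $n\ge Ldk^2$, the interval claims at most $145n^2\min\{x^2,x\}$ indices. There are $G/2^j$ intervals of this length. For uniformly random $\nu\in\mathcal N$, the expected number of them that claim $\nu$ is therefore at most

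$$\frac{145G}{Ld}\min\{2^j/k,\ 1\}. \tag{6}$$

For singletons, (6) is at most $1/4$. Its sum over all lengths below $d/16$ is at most $290(G/d)\log2H$. There are at most $32G/d$ remaining intervals. Put

$$q=1300\,(G/d)\log2H.$$

By Markov's inequality, at least half of the indices are claimed by no singleton and by at most $q$ intervals in total.

For such an index $\nu$, start with the interval of all gates and repeatedly bisect any interval that claims $\nu$. After at most $q$ bisections, we obtain a partition in which no part claims $\nu$. There are at most $4^q$ full binary trees with at most $q$ internal nodes. Hence a single partition $A_1,\dots,A_p$, with $p\le q+1$, works for a set $\Omega$ of size

$$|\Omega|\ge \frac{LHn^2}{2\cdot4^q}.$$

No nonzero vector of $\Lambda_{A_g}$ is supported on $\Omega$, because its first nonzero position would be claimed by $A_g$. This is hypothesis (b) of Proposition 5.4 for the tuples $u^{A_g}$. Lemma 5.6 gives hypothesis (a) over $\mathbb K_0'$, with $M\le3nLdk$. Therefore

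$$\frac{LHn^2}{2\cdot4^q}\le2^{q+2}\cdot3nLdk,\qquad\text{so}\qquad n\le24k^2\,8^q.$$

Taking $C_0\ge576$ gives $8^q\ge\sqrt n$. Thus $q\ge(\log n)/6$, as required. $\square$

*Proof of Theorem 5.1.* If $D>n$, then (2) is immediate because $n\ge Ldk$. Otherwise, (i) follows from (1) and Theorem 5.8. Part (ii) is proved in Appendix C. $\square$

**Conclusion 5.9.** *Under the hypotheses of Theorem 5.1, suppose also that $n\ge(2H)^{Lk}$ and $100d\le D\le100dk$. The least depth of a width-$D$ mixer computing a generic transformer is*

$$P=\Theta(Ldk/D).$$

*The same holds for plain mixers. In particular, at width $100d$ the depth ratio is $\Theta(k)$, and depth $O(L)$ requires width $\Omega(dk)$.*

For example, take one attention head with $d=k=\lfloor\log n\rfloor$. It has $O(\log^2n)$ parameters. Every mixer of width $O(d)$ that computes it needs $\Omega(\log n)$ layers, however large its MLPs are.

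The same threshold governs approximation when derivatives are controlled. Call a family of mixers of fixed depth and width *$C^s$-bounded* if its affine coefficients are uniformly bounded and its local maps are uniformly bounded in $C^s$ on each compact set. The number of neurons remains unrestricted.

**Conclusion 5.10.** *Under the hypotheses of Theorem 5.1, fix a generic transformer $T$ and an open ball $U$.*

*(i) If $P,D$ violate (2), there is a finite $s$ such that every $C^s$-bounded family $\mathcal F$ of mixers of depth $P$ and width $D$ satisfies*

$$\inf_{F\in\mathcal F}\|F-T\|_{L^2(U)}>0.$$

*(ii) At the depth and width of Theorem 5.1(ii), for every $s$, a $C^s$-bounded sequence of plain mixers converges to $T$ uniformly on $U$. Its local maps are residual GELU networks with one hidden layer.*

*Proof.* See Appendix D. $\square$

## 6. Conclusions and discussion

On long sequences and at comparable width, one softmax attention layer is worth $\Theta(k)$ mixer layers. A token-mixing map sees only $n$ numbers, so it can compare only about a $1/k^2$ fraction of a head's query–key pairs. Our lower bound shows that smooth encodings, larger MLPs and permutations improve on the direct blockwise computation by at most a constant factor.

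The result concerns real inputs and is asymptotic. The derivative order and the error in Conclusion 5.10(i) are not explicit, and we make no claim about finite precision or training. The bounds match when $Lk\log2H=O(\log n)$. This restriction comes from the doubling in Proposition 5.4. Whether the law $PD=\Theta(Ldk)$ already holds for $n$ polynomial in $L$ and $d$ remains open.

## Appendix A. Proof of Lemma 5.5

All quantities in $T$ are real analytic on $\mathbb R^N$, so identities between their Taylor series at $z^0$ hold everywhere. Their Taylor coefficients at $X=0$ are polynomials over $\mathbb Q$ in the weights. To prove that such a quantity is nonzero for generic weights, it therefore suffices to find any weights for which it is nonzero.

For $\gamma_\nu$, set all $W_Q$ to zero, and set $W_O$ to zero outside the head of $\nu$. Then

$$\gamma_\nu=\frac1n\Bigl(V_j-\frac1n\sum_{j'}V_{j'}\Bigr)W_O\mathbf 1,$$

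which is nonzero for suitable $W_V,W_O$.

Next let $0\ne m\in\mathbb Q^{\mathcal N}$, and choose a head on which $m$ is nonzero. Set all $W_O$ to zero. Let $W_QW_K^\top$ be the $(1,2)$ matrix unit in this head and zero elsewhere. Then

$$\sum_\nu m_\nu t_\nu=\sum_{i,j}m_{ij}X_{i1}X_{j2}\ne0.$$

Thus the $t_\nu$ are $\mathbb Q$-linearly independent for generic weights. They have no constant or linear terms at $0$, so the $z_i$ and $t_\nu$ together are independent modulo constants.

Apply Theorem 4.1 to this combined family in $\mathbb K_0$, whose constant field is $\mathbb F$. The Jacobian has rank $N$, so

$$\operatorname{trdeg}_{\mathbb F}\mathbb F(z,t,\exp z,e)\ge|\mathcal N|+2N.$$

Each $t_\nu$ lies in $\mathbb F(z,e)$. Removing the $N$ elements $\exp z_i$ leaves transcendence degree at least $|\mathcal N|+N$, which proves the claim. $\square$

## Appendix B. Proof of Lemma 5.7

Put $\kappa=\lfloor k/2\rfloor\ge k/3$. View a vector in $\Lambda$ as a sequence of $n\times n$ blocks, one per head. Let $\Lambda_{\ell h}$ be the real span of the $(\ell,h)$ blocks of those vectors whose earlier blocks vanish. Its pivots are the pivots of $\Lambda$ in that block.

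Let $I_{\ell h}$ be the set of rows $i<n$ containing at least $\kappa$ of these pivots. Define $J_{\ell h}$ in the same way for columns. The other rows contain at most $n\kappa$ pivots in total, and so do the other columns. Hence

$$\dim\Lambda\le\sum_{\ell,h}|I_{\ell h}|\,|J_{\ell h}|+nLd. \tag{7}$$

It suffices to prove that $\sum|I_{\ell h}|$ and $\sum|J_{\ell h}|$ are each at most $12r/k$.

**Step 1: One block.** We claim that, for generic $Y\in\mathbb R^{n\times\kappa}$, the map

$$\Lambda_{\ell h}\longrightarrow\mathbb R^{I_{\ell h}\times\kappa},\qquad m\longmapsto(mY)_{I_{\ell h}} \tag{8}$$

is onto.

Multiply entry $(i,j)$ by $\eta^{ni+j}$. As $\eta\to0$, a normalized echelon basis converges to the matrix units at the pivots. On their span, (8) is onto whenever any $\kappa$ rows of $Y$ are independent. It remains onto for small $\eta\ne0$.

Our scaling is a row scaling followed by a column scaling. The former preserves surjectivity, and the latter can be absorbed into $Y$. Thus (8) is onto for some $Y$, and hence for generic $Y$. One $Y$ works for all blocks. The same argument applies to $m\mapsto(m^\top Y)_{J_{\ell h}}$.

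**Step 2: Reduction to a linear network.** The chain rule and $\nabla e_\nu=e_\nu\nabla t_\nu$ express every $\nabla t_\nu$ as a rational function over $\mathbb Q$ of the weights, $z$ and $e$. The denominators are products of softmax row sums.

By genericity and Lemma 5.5, these arguments are algebraically independent over $\mathbb Q$. Substituting arbitrary real values with nonzero row sums therefore cannot increase the rank $r$. Taking limits cannot increase it either.

For the exponentials of head $(\ell,h)$, substitute any real matrix $E_{\ell h}$ with row sums $1$. Multiply $W_Q$ in the $o$-th head by $\varepsilon^o$, for $1\le o\le LH$. All score gradients are then $O(\varepsilon)$. As $\varepsilon\to0$, the gradients of the states tend to those of the linear network

$$X^\ell=X^{\ell-1}+\sum_hE_{\ell h}X^{\ell-1}W_VW_O. \tag{9}$$

Let $\hat t$ denote the scores formed from (9), using the unscaled query weights. If the first nonzero block of $m\in\Lambda$ is the $o$-th, divide $\sum_\nu m_\nu\nabla t_\nu$ by $\varepsilon^o$. Only that block survives in the limit. Consequently, for any weights and input in (9), $r$ is at least the rank of the vectors

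$$\sum_{i,j}m_{ij}\nabla\hat t_{\ell hij},\qquad m\in\Lambda_{\ell h},\quad \ell\le L,\ h\le H. \tag{10}$$

**Step 3: Routing.** Since $(H+1)\kappa\le d$, we can take disjoint groups $Y,Z_1,\dots,Z_H$ of $\kappa$ input channels. In every layer, let $W_VW_O$ of head $h$ project onto the channels of $Z_h$. The group $Y$ then stays unchanged.

Let $B_{1h}=\mathrm{Id}$, and let $B_{2h},\dots,B_{Lh}$ be invertible matrices with row sums $1$. For $\ell<L$, choose

$$E_{\ell h}=2B_{\ell+1,h}B_{\ell h}^{-1}-\mathrm{Id}.$$

This matrix has row sums $1$, and group $h$ enters layer $\ell$ as $2^{\ell-1}B_{\ell h}Z_h$. By taking limits, we may also use singular $B_{\ell h}$ with row sums $1$.

We will assign to some heads a subset $I'_{\ell h}\subseteq I_{\ell h}$, one of the groups $Z_1,\dots,Z_H$, and $|I'_{\ell h}|$ *private rows* among the first $n-1$ rows of that group. No group serves two heads in one layer, and no row of a group is private to two heads. In layer 1, the private rows are $I'_{1h}$ itself.

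In later layers, choose the group's matrix $B$ to place the private rows at positions $I'_{\ell h}$, and row $n$ at every other position. Each assigned head reads its queries from its group and its keys from $Y$, padded with zeros. The other heads have zero queries.

Restrict the gradients (10) to the private rows. On a head's own rows, the gradient is $2^{\ell-1}(mY)_{I'_{\ell h}}$, and this map is onto by Step 1. For $\ell\ge2$, the gradient vanishes on all other private rows. For $\ell=1$, it vanishes on those of the other first-layer heads. The resulting linear map is block triangular with surjective diagonal blocks. Therefore

$$r\ge\kappa\sum_{\ell,h}|I'_{\ell h}|.$$

**Step 4: The assignment.** Process the layers in order. Call a group *open* if at least $(n-1)/2$ of its first $n-1$ rows are unassigned.

If fewer than $\lceil H/2\rceil$ groups are open, stop. At least $H(n-1)/4$ rows have then been assigned. Otherwise, give distinct open groups to the $\lceil H/2\rceil$ heads of the layer with the largest $I_{\ell h}$, and take $|I'_{\ell h}|=\lceil|I_{\ell h}|/2\rceil$. If we never stop, we assign at least $\frac14\sum|I_{\ell h}|$ rows. Thus

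$$r\ge\frac{k}{12}\min\Bigl\{\sum_{\ell,h}|I_{\ell h}|,\ H(n-1)\Bigr\}.$$

Since $r<nd/16\le d(n-1)/12$, we obtain $\sum|I_{\ell h}|\le12r/k$. Exchanging queries and keys in Steps 3 and 4 gives the same bound for the $J_{\ell h}$. Substitution into (7), together with $|J_{\ell h}|\le n$, finishes the proof. $\square$

## Appendix C. Proof of Theorem 5.1(ii)

**Removing weight sharing.** Number the rows $0,\dots,n-1$. The embedding writes these numbers into one spare channel and zeros into the others. By Lagrange interpolation in this index, a shared row map can act as any prescribed smooth map on each row.

Move the data in row $0$ into $d$ unused channels, and apply the shared column map

$$(v_0,v_1,v_2,\dots)\longmapsto(0,\ v_0+v_1,\ v_2,\dots).$$

This preserves the row indices and stores tokens $0$ and $1$ side by side in row $1$. Now write distinct column labels into row $0$, using label $0$ for the index channel. Shared column maps can interpolate in these labels.

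We thus have an $(n-1)\times(D-1)$ working array on which every row and column can use its own map. At the end, two layers return token $0$ to its place. Identity layers enforce alternation at the cost of a factor of two.

**Permutations.** Any permutation of the working array takes three layers. Form the bipartite multigraph joining each entry's source row to its destination row. It is regular of degree $D-1$, so by König's theorem it has a proper edge coloring with $D-1$ colors [6]. Move each entry within its row to the column of its color, then within that column to its destination row, and finally within that row to its destination.

**One attention layer.** Put

$$\lambda=\min\{k,\lfloor D/(100d)\rfloor\},\qquad b=10\lambda\lceil k/\lambda\rceil.$$

Then $\lambda$ divides $b$, and $10k\le b\le20k$. Each token keeps its current state and makes $\lambda$ copies of its queries, keys and values. Split the tokens into $b$ blocks of size at most $\lceil n/b\rceil$, indexed modulo $b$.

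Use one column for each head, block $\sigma$, and copy $\tau\in\{0,\dots,\lambda-1\}$. It stores:

- the queries of block $\sigma$, each with an accumulator in $\mathbb R^{k+1}$ initialized to zero;
- the keys and values of block $\sigma+\tau b/\lambda$.

These fit, since $(4k+1)\lceil n/b\rceil\le n/2+5k\le n-1$. There are $Hb\lambda\le20d\lambda$ such columns, and the retained states take $2d$ more.

Repeat the following $b/\lambda$ times. Each column adds $\exp\langle Q_i,K_j\rangle(V_j,1)$ to the accumulator of $i$, for every pair $i,j$ that it holds. It then receives the next key–value block by a cyclic permutation. Across the $\lambda$ copies, every query meets every key of its head exactly once.

Return the accumulators to their tokens. A row layer adds the copies, divides by the denominators, applies the matrices $W_O$, and adds the retained state. The denominators are positive but can approach zero, so we store each nonempty accumulator $(S,Z)$ as $(S/Z,\log Z)$. In these coordinates, forming the first block's accumulator and merging two accumulators are globally smooth operations, and the final quotient is a coordinate projection. All local maps are therefore smooth everywhere. Smooth token-wise sublayers can be included in the row layers.

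The cost is $O(b/\lambda)=O(1+dk/D)$ layers for each of the $L$ attention layers. $\square$

## Appendix D. Proof of Conclusion 5.10

(i) Let $z^0$ be the center of $U$. Since (2) fails, $D\le n$. We first show that, for some finite $s_0$, no mixer of depth $P$ and width $D$ with $C^{s_0}$ local maps agrees with $T$ to order $s_0$ at $z^0$.

Consider a circuit with $2PD$ gates, centered so that all gate inputs and outputs vanish at $z^0$. Treat its wiring coefficients and the Taylor coefficients of its gates as unknowns. Equating its output with $f-f(z^0)$ gives one real polynomial equation for each Taylor coefficient. Each equation involves finitely many unknowns.

If agreement were possible to every finite order, every finite subsystem would have a real solution. The equations would then generate a proper ideal. The quotient by a maximal ideal containing it is a field $\mathbb F\supseteq\mathbb R$ in which all the equations hold. This gives a circuit for $f$ over $\mathbb F$, contradicting Theorem 5.8.

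Take $s=s_0+1$. Suppose a $C^s$-bounded sequence of mixers converges to $T$ in $L^2(U)$. Pass to a subsequence with the same layer types and convergent affine coefficients. By the Arzelà–Ascoli theorem, a further subsequence has local maps converging in $C^{s_0}$ on compact sets. The limit is a mixer with $C^{s_0}$ local maps that equals $T$ on $U$, a contradiction.

(ii) Networks with one hidden layer and a smooth nonpolynomial activation are dense in $C^s$ on compact sets [14, Theorem 4.1]. For each local map $\phi$ of Appendix C, approximate $\phi-\mathrm{id}$ within $1/j$ in $C^s$ on the ball of radius $j$, and add the skip connection. As $j\to\infty$, the resulting mixers form a $C^s$-bounded sequence and converge to $T$ uniformly on $U$. $\square$
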